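# A Short Proof of Marginal Likelihood Consistency for the Number of States in Hidden Markov Models, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of states of a hidden Markov model (HMM) can be estimated by maximizing the marginal likelihood. The main theorem of Chen, Fuh and Kao asserts that this estimator is consistent. It bounds the marginal likelihood of $K$ states, relative to that of the true number $K^*$, by $O_P(e^{-cn})$ for $K<K^*$ and by $O_P(n^{-(K-K^*)d/2})$ for $K>K^*$, where $d$ is the dimension of the emission parameter. The theorem cannot be proved as stated, because the second bound is false for Gaussian location HMMs whenever $d>2(K^*-1)$. This paper gives an elementary proof of a corrected theorem. The exponential bound and consistency are proved under the original conditions and two more that the original proof uses without listing. Neither of these can be dropped. Under first-order identifiability, the stated polynomial bound is proved in the whole remaining range $d\le 2(K^*-1)$, as a consequence of a sharp rate. The proofs use no asymptotic theory of the HMM likelihood.

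## 1. Introduction

A hidden Markov model describes a time series as a noisy record of a finite Markov chain. The number of states of the chain is usually unknown. Chen, Fuh and Kao (2024), hereafter CFK, estimate it by the marginal likelihood, and their Theorem 1 states consistency together with rates. The goal of this article is a simpler proof. Since one of the rates is false, the statement also has to be corrected. All references to CFK concern the arXiv text, which I have not compared with the journal version.

### 1.1 Recap of HMM and Notations

A $K$-state HMM has parameter $\phi=(Q;\theta_1,\dots,\theta_K)$. Here $Q=(q_{k\ell})$ is a transition matrix with positive entries and invariant law $\mu$, and $\theta_k\in\Theta\subset\mathbb R^d$. Under $P_\phi$, the process $(X_i)$ is a stationary $Q$-chain. Given this chain, the $Y_i$ are independent, with densities $f_{\theta_{X_i}}$ relative to a $\sigma$-finite measure $\lambda$. The density of $Y_{1:n}$ is therefore
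$$p_{\phi,n}(y_{1:n})=\sum_{x_{1:n}}\mu_{x_1}\prod_{i=2}^n q_{x_{i-1}x_i}\prod_{i=1}^n f_{\theta_{x_i}}(y_i).$$

Let $\mathcal Q_K^\epsilon$ be the set of transition matrices with all entries at least $\epsilon$, and let $\Phi_K^\epsilon=\mathcal Q_K^\epsilon\times\Theta^K$. A star marks the true model, whose minimal number of states is $K^*$. Put
$$r=K^*-1,\qquad s=K-K^*,\qquad \Delta=K^*(K^*+d-1)=r+r^2+K^*d.$$
Thus $\Delta$ is the dimension of the true model. Constants implied by $\lesssim$ and $O(\cdot)$ never depend on $n$, on $\phi$, or on the small parameters $t$ and $\eta$.

### 1.2 Brief Literature Review

Bounding an integrated likelihood through tests and prior mass goes back to Schwartz (1965). Chambaz and Rousseau (2008) use this method for Bayesian order estimation from independent data. Gassiat and Rousseau (2014) obtain posterior concentration for the finite-dimensional marginals of an HMM, and from it a consistent order estimator of a different kind. These two papers are the closest to the present one in method. Recovering a mixture from finitely many generalized moments is also a known device; see Wei, Mukherjee and Nguyen (2023).

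The $n^{-1/4}$ scale for overfitted mixtures appears in Chen (1995). Gassiat and Rousseau (2014, Theorem 3) obtain merging at this rate for two-state HMMs fitted to independent data. The principle that a volume exponent governs a singular marginal likelihood is due to Watanabe (2009), and Yamazaki and Watanabe (2005) apply it to HMMs. The exponent $3/4$ in Section 3.2 is familiar from normal mixtures in that literature.

Yonekura, Beskos and Singh (2021) and Fuh and Pang (2026) prove consistency of the evidence or of the Bayesian information criterion for regularly nested HMMs. Surplus states fall outside that setting. Pham, Le, Rinaldo and Ho (2026) study parameter recovery in overfitted Gaussian HMMs. I know of no other proof of the CFK theorem, and of no earlier statement of the general exponent found below.

### 1.3 Gaussian Hidden Markov Models

The difficulty is already visible when $f_\theta=N(\theta,1)$, the data are independent $N(0,1)$, and two states are fitted. For fixed $Q$, the score for $(\theta_1,\theta_2)$ at $(0,0)$ is $(\mu_1,\mu_2)\sum_iY_i$. The information matrix therefore has rank one, although $(0,0)$ is the only value of $(\theta_1,\theta_2)$ that gives the true law.

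### 1.4 Outline

Section 2 recalls the estimator and the original claim. Section 3 states the results and gives three short counterexamples. Section 4 concludes. The Appendix contains the proofs, and the proof of consistency is complete by the end of Section A.3.

### 1.5 Contributions

(1) Consistency and the exponential bound are derived from Pinsker's inequality, the Azuma–Hoeffding inequality, the Perron–Frobenius theorem and the inverse function theorem. (2) The original overfitting rate is disproved for every $K>K^*$ when $d>2(K^*-1)$. (3) In all other dimensions it is proved under first-order identifiability, by one additional volume estimate.

## 2. Model Selection via Marginal Likelihood

### 2.1 Marginal Likelihood Method

Let $\Pi_K$ be the prior with density $\nu_K(Q)\prod_k\pi(\theta_k)$. Given a bound $\overline K\ge K^*$, define
$$p_K=\int p_{\phi,n}(Y_{1:n})\,\Pi_K(d\phi),\qquad \hat K_n=\operatorname*{arg\,max}_{1\le K\le\overline K}p_K.$$
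Under conditions 1)–7) below, CFK claim exponential decay of $p_K/p_{K^*}$ for $K<K^*$, consistency of $\hat K_n$, and
$$p_K/p_{K^*}=O_{P^*}\big(n^{-(K-K^*)d/2}\big)\qquad\text{for }K>K^*.\tag{1}$$

### 2.2 Discussion of the Original Proof

CFK cut the parameter space into slices containing at most one true value each. They apply the Bernstein–von Mises theorem of de Gunst and Shcherbakova (2008) on each slice. Uniformity across slices is then argued from the likelihood theory of Leroux (1992) and Bickel, Ritov and Rydén (1998), a uniform law of large numbers, and a subadditive central limit theorem.

The Bernstein–von Mises step needs nonsingular information on each slice, and Section 1.3 shows that this fails. The proof given here instead bounds the prior mass of the parameters that nearly reproduce finitely many true moments.

## 3. Theoretical Study of the Marginal Likelihood Estimator

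### 3.1 Consistency and Rate of Convergence

The conditions of CFK are the following.

1) All entries of $Q^*$ are positive.

2) $\Theta$ is compact, and $\theta_1^*,\dots,\theta_{K^*}^*$ are distinct and lie in its interior.

3) A finite mixture of the $f_\theta$ determines its mixing measure, and $E^*|\log f_{\theta_j^*}(Y_1)|<\infty$ for all $j$.

4) On some ball $\mathcal B_j$ around each $\theta_j^*$, the map $\theta\mapsto f_\theta(y)$ is $C^2$, and for $i=1,2$,
$$E^*\sup_{\mathcal B_j}\|D^i_\theta\log f_\theta(Y_1)\|<\infty,\qquad\int\sup_{\mathcal B_j}\|D^i_\theta f_\theta\|\,d\lambda<\infty.$$
Given any value of $X_1$, the supremum of $f_\theta(Y_1)/f_{\theta'}(Y_1)$ over $\theta,\theta'\in\bigcup_j\mathcal B_j$ is finite with positive probability.

5) For some $\delta>0$ and all $\theta$, $E^*\sup_{|\theta'-\theta|<\delta}(\log f_{\theta'}(Y_1))^+<\infty$.

6) $\pi$ is continuous on $\Theta$ and positive at each $\theta_j^*$.

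7) For some $\epsilon>0$, $\nu_K$ is continuous on $\mathcal Q_K^\epsilon$ and zero outside it. Also $\nu_{K^*}(Q^*)>0$.

Three further conditions are used.

8) The map $\theta\mapsto f_\theta$ is continuous from $\Theta$ to $L^1(\lambda)$.

9) For some $m$, the $\Delta$ partial derivatives of $\phi\mapsto p_{\phi,m}$ at $\phi^*$ are linearly independent in $L^1(\lambda^m)$.

10) The $K^*(d+1)$ functions $f_{\theta_j^*}$ and $\partial_af_{\theta_j^*}$, for $j\le K^*$ and $a\le d$, are linearly independent in $L^1(\lambda)$.

**Theorem 1.** *Assume conditions 1)–8).*

*(a) There is $c>0$ such that $p_K/p_{K^*}=O_{P^*}(e^{-cn})$ for all $K<K^*$.*

*(b) If 9) holds, then $p_K/p_{K^*}\to0$ in probability for all $K>K^*$. Hence $P^*(\hat K_n=K^*)\to1$.*

*(c) If 10) holds, then for all $K>K^*$,*
$$p_K/p_{K^*}=O_{P^*}\big(n^{-(K-K^*)\kappa/2}\big)\quad\text{whenever }0<\kappa\le K^*-1+\tfrac d2\text{ and }\kappa<2K^*-1.$$
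*In particular, (1) holds if $d\le2(K^*-1)$, since $\kappa=d$ is then allowed.*

**Theorem 2.** *Let $f_\theta=N(\theta,I_d)$ and $K>K^*\ge1$. Assume 1), 2), 6) and 7), with $\epsilon<\min q^*_{jk}/K$ and with $\nu_K$ positive in the interior of $\mathcal Q_K^\epsilon$. Then all of 1)–10) hold, and*
$$p_{K^*}/p_K=O_{P^*}\big(n^{(K-K^*)(K^*-1+d/2)/2}\big).$$
*Thus (1) is false if $d>2(K^*-1)$, and the best exponent in Theorem 1(c) is exact if $d<2K^*$.*

**Remark 1.** Conditions 8) and 9) are implicit in CFK. They invoke Leroux's argument, which assumes continuity of $f_\theta(y)$ in $\theta$, and this gives 8) by Scheffé's lemma. Their Section A.1 takes the limiting Fisher information $J^*$ to be positive definite. The information in $Y_{1:m}$ is then nonsingular for large $m$, which gives 9). See Douc (2005) on the relation between these two matrices.

**Remark 2.** Condition 10) is first-order identifiability (Ho and Nguyen, 2016), required only at the true values. It implies 9) with $m=2$. Indeed, a direction that annihilates the pair density annihilates the marginal density, so $\dot\mu=0$ and $\dot\theta=0$, and then $\dot Q=0$.

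Conditions 3) and 10) hold for $N(\theta,I_d)$, and for univariate normals with unknown mean and variance, because nonzero polynomial multiples of distinct normal densities are linearly independent. So (1) is true for the heterogeneous Gaussian HMM, with compact $\Theta$, as soon as $K^*\ge2$.

**Remark 3.** As printed, condition 7) of CFK asks $\nu_K$ to be positive on all positive transition matrices and also supported in $\mathcal Q_K^\epsilon$. This is impossible for $K\ge2$. The form above is the one their proof uses. The next counterexample works for every $\nu_2$, so it does not depend on the reading.

### 3.2 Illustration of the Proof Strategy

For a set $S$ of $K$-state parameters, write
$$L_n(S)=\int_S\frac{p_{\phi,n}(Y_{1:n})}{p^*_n(Y_{1:n})}\,\Pi_K(d\phi),\qquad L_n^K=\frac{p_K}{p_n^*(Y_{1:n})}.$$
Lemmas 3 and 4 in the Appendix compare $L_n^K$ with the prior mass of the parameters that $n$ observations cannot distinguish from the truth. Consider the example of Section 1.3, with $\pi$ uniform on $[-1,1]$. Direct integration gives
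$$L_n^1=\tfrac12\int_{-1}^1e^{n\bar Y\theta-n\theta^2/2}\,d\theta\lesssim n^{-1/2}e^{n\bar Y^2/2}=O_{P^*}(n^{-1/2}).$$

For $K=2$, take $\epsilon$ such that $\mathcal Q_2^\epsilon$ has positive prior mass. Let $S_t$ be the set where
$$Q\in\mathcal Q_2^\epsilon,\qquad|\theta_1|,|\theta_2|\le\sqrt t,\qquad|\mu_1\theta_1+\mu_2\theta_2|\le t.\tag{2}$$
Then $\Pi_2(S_t)\gtrsim t^{3/2}$. Let $X'$ be an independent copy of $X$. On $S_t$, the variable $\theta_{X_i}\theta_{X_i'}$ is bounded by $t$ and has mean at most $t^2$. Gaussian integration, followed by inequality (4) of the Appendix for the chain $(X,X')$, gives
$$E^*(p_{\phi,n}/p_n^*)^2=E\exp\sum_{i=1}^n\theta_{X_i}\theta_{X_i'}\le e^{O(nt^2)},\qquad\text{so}\qquad\|p_{\phi,n}-p_n^*\|_1\lesssim t\sqrt n.\tag{3}$$
Lemma 3 yields $1/L_n^2=O_{P^*}(n^{3/4})$. Hence $p_1/p_2=O_{P^*}(n^{1/4})$, which contradicts the claim $p_2/p_1=O_{P^*}(n^{-1/2})$ in (1).

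### 3.3 Role of the Additional Conditions

Both examples below satisfy 1)–7), with $\pi$ uniform.

**Example 1 (without 8), part (a) fails).** Let $\Theta=[0,4]$, $K^*=2$, $(\theta_1^*,\theta_2^*)=(2,3)$ and $q_{jk}^*=1/2$. Put $f^*=\frac12N(2,1)+\frac12N(3,1)$. Define $f_\theta=(1-\theta)f^*+\theta N(\theta,1)$ for $0<\theta<1$, and $f_\theta=N(\theta,1)$ otherwise. These densities are linearly independent, so 3) holds. Now
$$L_n^1\ge\tfrac14\int_0^1(1-\theta)^n\,d\theta=\frac1{4(n+1)},$$
while $E^*L_n^2\le1$. So $p_1/p_2$ is not exponentially small.

**Example 2 (without 9), consistency fails).** Let $a_j=2^{-4^j}$. Let $\chi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. On $\Theta=[-1,1]$ define
$$f_\theta=N(\psi(\theta),1),\qquad\psi(\theta)=\theta^{13}+\sum_{j\ge1}a_j^{12}\chi(\theta/a_j^4).$$
The function $\psi$ is odd, strictly increasing and $C^2$. Take $K^*=1$, $\theta^*=0$, and $\nu_2$ bounded below on $\mathcal Q_2^{1/10}$. Condition 8) holds as well.

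Write $a=a_j$ and let $n=a^{-26}$. On $[2a^4,a]$ one has $a^{12}\le\psi\le3a^{12}$. Since $\bar Y\psi-\psi^2/2\le\bar Y^2-\psi^2/4$,
$$L_n^1\le e^{n\bar Y^2}\big(2a^4+e^{-1/(4a^2)}\big)=O_{P^*}(a^4).$$

Fix a small $\eta>0$, put $t=\eta a^{13}$, and take $\theta_1,-\theta_2\in[2a^4,a]$. For large $j$, the means $\psi(\theta_1),\psi(\theta_2)$ satisfy the inequalities in (2) whenever $\mu_1$ is within $\eta a/6$ of a certain point of $[1/4,3/4]$. These parameters have prior mass $\gtrsim\eta a^3$. By (3) and Lemma 3, $1/L_n^2=O_{P^*}(a^{-3})$. Therefore $p_2/p_1\to\infty$ in probability along this subsequence.

## 4. Conclusions

Consistency of the marginal likelihood estimator follows from one concentration inequality and a count of dimensions. The original overfitting rate is false in general. Over first-order identifiable families, it is valid exactly when $d\le2(K^*-1)$. Two questions are not settled here: whether 9) can replace 10) in that statement, and the exact order of the ratio when $d\ge2K^*$.

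## Appendix A. Proofs of Consistency Theorems

### A.1 Generalizing the Proof Strategy

Conditions 1)–8) are in force, although Lemma 3 needs none of them.

**Lemma 3 (lower bound).** *If $\|p_{\phi,n}-p_n^*\|_1\le\eta$ on $S$, then $P^*\{L_n(S)<\Pi_K(S)/2\}\le\eta$. In particular, suppose that for all small $t$ there is a set $S_t$ with $\Pi_K(S_t)\gtrsim t^a$ on which $\|p_{\phi,n}-p_n^*\|_1\lesssim t\sqrt n$. Then $1/L_n^K=O_{P^*}(n^{a/2})$.*

*Proof.* Assume $\Pi_K(S)>0$, and let $\bar p$ be the prior average of $p_{\phi,n}$ over $S$. The event in question is $D=\{\bar p<p_n^*/2\}$, and
$$\tfrac12P^*(D)\le\int_D(p_n^*-\bar p)\le\tfrac12\|p_n^*-\bar p\|_1\le\tfrac\eta2.$$
For the second claim take $t=\eta/\sqrt n$, with $\eta$ arbitrarily small. ∎

Call $T(\phi)=E_\phi h(Y_{1:m})-E^*h(Y_{1:m})$ a *moment map* if $h$ is bounded, measurable and has finitely many real components.

**Lemma 4 (upper bound).** *For each moment map $T$ there is $c>0$ such that, for all Borel sets $S_n\subset\Phi_K^\epsilon$,*
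$$L_n(S_n)=O_{P^*}\Big(\int_{S_n}e^{-cn|T|^2}\,d\Pi_K\Big).$$
*In particular, if $\Pi_K(S_n\cap\{|T|\le t\})\lesssim b_nt^a$ for all $t>0$, then $L_n(S_n)=O_{P^*}(b_nn^{-a/2})$.*

*Proof.* Let $\Sigma$ be the sum, over all windows of length $m$ in $(X_i,Y_i)_{i\le n}$, of a real function bounded by $H$. Reveal the pairs $(X_i,Y_i)$ one at a time. Step $i$ changes the conditional expectation of each of the at most $m$ windows containing $i$ by at most $2H$. For a window starting at $j>i$, the change is at most $2H(1-\epsilon)^{j-i}$, because $Q$ contracts oscillations by the factor $1-\epsilon$. The Azuma–Hoeffding inequality therefore gives
$$E_\phi\exp(\Sigma-E_\phi\Sigma)\le\exp\{2nH^2(m+1/\epsilon)^2\}.\tag{4}$$

Let $\bar h_n$ be the average of $h$ over the windows. By (4) and Chernoff's bound, there is $c>0$ with $P_\phi\{|\bar h_n-E_\phi h|\ge x\}\lesssim e^{-2cnx^2}$ for $n\ge2m$. The same holds under $P^*$. The event $D_n=\{|\bar h_n-E^*h|\le x/\sqrt n\}$ thus satisfies
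$$P^*(D_n^c)\lesssim e^{-2cx^2},\qquad P_\phi(D_n)\lesssim e^{-2c(\sqrt n|T(\phi)|-x)_+^2}\le e^{2cx^2}e^{-cn|T(\phi)|^2}.$$
By Fubini's theorem, $E^*[1_{D_n}L_n(S_n)]\le\int_{S_n}P_\phi(D_n)\,d\Pi_K$. Take $x$ large and apply Markov's inequality. The last claim follows from $e^{-cn|T|^2}=\int_0^\infty e^{-v}1\{cn|T|^2\le v\}\,dv$. ∎

Let $\Phi_K^*$ be the set of $\phi\in\Phi_K^\epsilon$ under which $(Y_i)$ has its true law.

**Lemma 5 (localization).** *The set $\Phi_K^*$ is compact, and for every open $V\supset\Phi_K^*$ there is $c>0$ with $L_n(\Phi_K^\epsilon\setminus V)=O_{P^*}(e^{-cn})$. At each point of $\Phi_K^*$ there is a surjection $z:\{1,\dots,K\}\to\{1,\dots,K^*\}$ such that $\theta_k=\theta^*_{z(k)}$ and $(z(X_i))$ is a stationary $Q^*$-chain.*

*Proof.* Moment maps are continuous by 8), and $\Phi_K^*$ is their common zero set. Hence it is compact. By compactness of $\Phi_K^\epsilon\setminus V$, finitely many moment maps have no common zero there. Stack them into one map $T$. Then $|T|$ is bounded below on $\Phi_K^\epsilon\setminus V$, and Lemma 4 applies.

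Condition 3), applied to the law of $Y_1$, gives $z$. It also makes the $f_{\theta_j^*}$ linearly independent: the coefficients of a linear relation sum to zero, so a small multiple of them could be added to the weights $\mu^*$. Their tensor products are then independent too. Hence the law of $Y_{1:m}$ determines that of $(z(X_i))_{i\le m}$. ∎

Given $z$, call the sets $z^{-1}(j)$ *blocks*. Choose one representative in each block, and call the other $s$ states *surplus*.

### A.2 Proof of Theorem 1(a) ($K<K^*$)

The first step, used in all three parts, is
$$1/L_n^{K^*}=O_{P^*}(n^{\Delta/2}).\tag{5}$$
For a $K^*$-state parameter $\phi$, the Kullback–Leibler divergence of $P^*$ from $P_\phi$ for the complete data $(X_{1:n},Y_{1:n})$ equals
$$\mathrm{KL}(\mu^*\|\mu)+(n-1)\sum_j\mu_j^*\,\mathrm{KL}(q^*_{j\cdot}\|q_{j\cdot})+n\sum_j\mu_j^*\,\mathrm{KL}(f_{\theta_j^*}\|f_{\theta_j}).$$
By 1) and 4), each divergence has a first-order Taylor expansion at $\phi^*$ with quadratic remainder. Its linear term vanishes, because the divergence is nonnegative and is zero at $\phi^*$.

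Pinsker's inequality and marginalization now give $\|p_{\phi,n}-p_n^*\|_1\lesssim\sqrt n\,|\phi-\phi^*|$ near $\phi^*$. By 6) and 7), the ball of radius $t$ around $\phi^*$ has prior mass $\gtrsim t^\Delta$. Lemma 3 gives (5).

If $K<K^*$, no surjection $z$ exists, so $\Phi_K^*$ is empty. Lemma 5 with $V=\emptyset$ gives $L_n^K=O_{P^*}(e^{-cn})$. Combine this with (5) and decrease $c$. ∎

### A.3 Proof of Theorem 1(b) ($K>K^*$)

By 9), the linear map $h\mapsto\int h\,D_\phi p_{\phi^*,m}$ sends the bounded real functions onto $\mathbb R^\Delta$. So there is a moment map $T$ with $\Delta$ components whose derivative at $\phi^*$, in the $K^*$-state model, is invertible. By 4), the corresponding map $T$ on the $K$-state model is $C^1$ near $\Phi_K^*$.

Fix $\phi_0\in\Phi_K^*$, with transition matrix $Q$ and surjection $z$.

*Step 1: a copy of the true model passes through $\phi_0$.* Given $\phi'=(Q';\theta'_1,\dots,\theta'_{K^*})$ near $\phi^*$, tilt $Q$ by setting
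$$W_{k\ell}=q_{k\ell}\,q'_{z(k)z(\ell)}/q^*_{z(k)z(\ell)}.$$
Give a path $x_{-N:N}$ the weight $\mu_{x_{-N}}\prod_iW_{x_{i-1}x_i}$. By Lemma 5, the image of these weights under $z$ is the law of the $Q'$-chain started from $\mu^*$ at time $-N$. In particular, the total weight is one for every $N$, so $W$ has Perron root one.

Let $v$ and $l$ be right and left Perron vectors with $l^\top v=1$, and put $\tilde q_{k\ell}=W_{k\ell}v_\ell/v_k$. Since $W^N\to vl^\top$, the weights on any fixed window converge to the law of the stationary $\tilde Q$-chain. Their images converge to the law of the stationary $Q'$-chain. Therefore
$$\sigma(\phi')=(\tilde Q;\theta'_{z(1)},\dots,\theta'_{z(K)})$$
gives $(Y_i)$ the same law as $\phi'$ does. The map $\sigma$ is smooth because the Perron root is simple, and $\sigma(\phi^*)=\phi_0$.

*Step 2: counting dimensions.* Let $u(\phi)\in\mathbb R^{sd}$ list the differences between each surplus $\theta_k$ and the parameter of its representative. Then $u\circ\sigma=0$, the derivative of $T\circ\sigma$ at $\phi^*$ is invertible, and $Du$ is onto. So the derivative of $(T,u)$ at $\phi_0$ is onto. By the inverse function theorem, $(T,u)$ is part of a $C^1$ coordinate system near $\phi_0$.

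Put $\rho(\phi)=\max_k\min_j|\theta_k-\theta_j^*|$, so that $|u|\lesssim\rho$ near $\phi_0$. Cover $\Phi_K^*$ by finitely many small coordinate neighborhoods, and let $V_\eta$ be the part of their union where $\rho<\eta$. The prior density is bounded, so
$$\Pi_K(V_\eta\cap\{|T|\le t\})\lesssim\eta^{sd}\,t^\Delta.$$

For each fixed $\eta$, Lemma 5 gives $n^{\Delta/2}L_n(\Phi_K^\epsilon\setminus V_\eta)\to0$ in probability. This remains true along a sufficiently slow sequence $\eta_n\downarrow0$. Lemma 4 gives $L_n(V_{\eta_n})=O_{P^*}(\eta_n^{sd}n^{-\Delta/2})$. Thus $L_n^K=o_{P^*}(n^{-\Delta/2})$, and (5) gives $p_K/p_{K^*}\to0$. Since $\overline K$ is finite, consistency follows from this and part (a). ∎

### A.4 Proof of Theorem 1(c) ($K>K^*$)

The rate needs one deterministic estimate. Let $A,B,C,U$ be real matrices of sizes $r\times s$, $s\times r$, $s\times s$ and $s\times d$. Call them *admissible* if $\|C\|_{\rm op}\le1$ and the rows of $A$ and the columns of $B$ and $U$ have length at most one. Define
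$$F=\big(AC^lB,\ AC^lU,\ U^\top C^lB,\ U^\top C^{l+1}U\big)_{0\le l<s}.$$

**Lemma 6.** *Let $r,d,s\ge0$ be any integers, and suppose $0<\kappa\le r+d/2$ and $\kappa<\kappa':=\min(r+d,2r+1)$. For every Borel function $F_0$ and every $t>0$,*
$$\mathrm{vol}\{(A,B,C,U)\text{ admissible}:|F-F_0(U)|_\infty\le t\}\lesssim t^{\kappa s},$$
*with a constant independent of $F_0$. For $s=0$ the volume is one by convention.*

*Proof of Theorem 1(c).* It suffices to find a moment map $T$ such that each $\phi_0\in\Phi_K^*$ has a neighborhood $V$ with
$$\mathrm{vol}(V\cap\{|T|\le t\})\lesssim t^{\Delta+\kappa s}\qquad(0<t\le1).\tag{6}$$
Indeed, a finite cover and Lemmas 4 and 5 then give
$$L_n^K=O_{P^*}\big(n^{-(\Delta+\kappa s)/2}\big),\tag{7}$$
and (5) finishes the proof. The argument also covers $K=K^*$.

*Step 1: the moments.* By 10), a bounded function $g$ can be chosen so that $\gamma(\theta)=\int gf_\theta\,d\lambda$ has any prescribed values and first derivatives at the $\theta_j^*$. Take $\gamma=(\gamma_0,\gamma_1,\dots,\gamma_{K^*})\in\mathbb R^r\times(\mathbb R^d)^{K^*}$ with
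$$\gamma_0(\theta_j^*)=(1_{\{j=a\}})_{a\le r},\quad D\gamma_0(\theta_j^*)=0,\qquad\gamma_i(\theta_j^*)=0,\quad D\gamma_i(\theta_j^*)=1_{\{i=j\}}I_d\quad(i\ge1).$$
Let $T$ be the moment map of $g(Y_1)$ and $g(Y_1)g(Y_{1+i})^\top$, $1\le i\le s+1$.

*Step 2: coordinates near $\phi_0$.* Define functions of the state by $G(k)=\gamma_0(\theta_k)$ and $H(k)=\sum_{i\ge1}\gamma_i(\theta_k)$. Apply Gram–Schmidt in $L^2(\mu)$ to the constant $1$, the $r$ components of $G$, and the indicators of the $s$ surplus states. These functions form a basis at $\phi_0$, hence also nearby. In the resulting orthonormal basis, $Q$ has matrix $\mathrm{diag}(1,M)$, where
$$M=\begin{pmatrix}M_0&A\\B&C\end{pmatrix},\qquad M_0\in\mathbb R^{r\times r},\qquad\|M\|_{\rm op}\le1.$$
Conversely, any nearby $(\mu,\theta,M)$ defines a positive matrix $Q$ with $Q1=1$ and $\mu Q=\mu$. So $(\mu,\theta,M)$ is a $C^1$ coordinate system.

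Let $w$ list the masses $\mu_k$ of the surplus states, and let $\bar\gamma=\sum_k\mu_k\gamma(\theta_k)$. Let $U\in\mathbb R^{s\times d}$ hold the coefficients of $H$ on the last $s$ basis functions. The map $(\mu,\theta)\mapsto(w,\bar\gamma,U)$ joins spaces of equal dimension, and its derivative at $\phi_0$ is injective:

- $\dot w=0$ and $\dot{\bar\gamma}_0=0$ force $\dot\mu=0$.
- Since $H=0$ at $\phi_0$, the other equations say that $k\mapsto\dot\theta_k$ is orthogonal to the block indicators and to their orthogonal complement. So $\dot\theta=0$.

Thus $(w,\bar\gamma,M_0,A,B,C,U)$ are $C^1$ coordinates on a small neighborhood $V$, on which $(A,B,C,U)$ is admissible.

*Step 3: the constraints.* Suppose $|T|\le t$. Then $\bar\gamma$ is within $t$ of its true value. By conditional independence of the observations, the covariances of $(G,H)(X_1)$ with $(G,H)(X_{1+i})$ are within $O(t)$ of fixed matrices for $1\le i\le s+1$. These covariances equal $N^\top\Gamma^\top M^i\Gamma N$, where
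$$\Gamma=\begin{pmatrix}I_r&0\\0&U\end{pmatrix},\qquad N=\begin{pmatrix}N_1&N_2\\0&I_d\end{pmatrix},$$
and $N_1,N_2$ hold the coefficients of $G,H$ on the middle $r$ basis functions. The matrix $N$ depends only on $(w,\bar\gamma,U)$ and has a bounded inverse. So each $\Gamma^\top M^i\Gamma$ is within $O(t)$ of a function of $(w,\bar\gamma,U)$.

Let $J$ consist of the first $r$ columns of $\Gamma$, and put $R=I-JJ^\top$. For $1\le l\le s$,
$$\Gamma^\top M\Gamma=\begin{pmatrix}M_0&AU\\U^\top B&U^\top CU\end{pmatrix},\qquad\Gamma^\top M(RM)^l\Gamma=\begin{pmatrix}AC^{l-1}B&AC^lU\\U^\top C^lB&U^\top C^{l+1}U\end{pmatrix}.$$
Expanding each $R$ expresses these matrices as polynomials in the entries of $\Gamma^\top M^i\Gamma$, $1\le i\le s+1$. Hence $M_0$ and $F$ are also within $O(t)$ of functions of $(w,\bar\gamma,U)$.

Now integrate. The coordinate $M_0$ contributes $O(t^{r^2})$. For fixed $(w,\bar\gamma)$, the coordinates $(A,B,C,U)$ contribute $O(t^{\kappa s})$ by Lemma 6, which applies because $d\ge1$ gives $\kappa<r+d$. Finally, $\bar\gamma$ contributes $O(t^{r+K^*d})$. This proves (6). ∎

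The remaining proof removes one coordinate at a time by a rotation, in the spirit of the Householder reduction of random matrices (Dumitriu and Edelman, 2002).

*Proof of Lemma 6.* Use induction on $s$, for all $(r,d)$ at once. The case $s=0$ is trivial.

*Centering.* Fix $(B,C,U)$. The entries of $F$ that involve $A$ are linear in $A$. Half the difference of two solutions $A$ is therefore admissible and satisfies those constraints with target zero. So setting those targets to zero costs at most a factor $2^{rs}$ in volume. Do the same for $B$. From now on, $F_0$ vanishes except on the entries $U^\top C^{l+1}U$.

*Scaling.* Call the longest of the $2r+d$ rows of $A$ and columns of $B,U$ the *pivot*, and let $\beta$ be its length. Treat each of the $2r+d$ choices separately. For a fixed pivot vector, apply
$$(A,B,C,U)\mapsto(AO^\top/\beta,\ OB/\beta,\ OCO^\top,\ OU/\beta),$$
with $O$ orthogonal and chosen so that the pivot becomes $e_1$. Admissibility is preserved, and the tolerance becomes $\tau=t/\beta^2$. It is shown below that the remaining variables then occupy volume
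$$\lesssim\min(1,\tau)^{\kappa'+\kappa(s-1)}.\tag{8}$$
Use polar coordinates for the pivot. Since $2\kappa\le2r+d$ and $\kappa'>\kappa$, the total volume is at most a constant times
$$\int_0^1\beta^{(2r+d)s-1}\min(1,t/\beta^2)^{\kappa'+\kappa(s-1)}d\beta\le\int_0^\infty\beta^{2\kappa s-1}\min(1,t/\beta^2)^{\kappa s+\kappa'-\kappa}d\beta\lesssim t^{\kappa s}.$$

*Proof of (8).* Assume $\tau\le1$. Write
$$C=\begin{pmatrix}c&a\\b&C'\end{pmatrix},\qquad R=I-e_1e_1^\top.$$
Obtain $A',B',U'$ by deleting the first column of $A$ and the first rows of $B$ and $U$.

*Case 1: the pivot is a column of $B$.* Then $AC^ie_1$ and $U^\top C^ie_1$ are $O(\tau)$ for $i<s$. Taking $i=0$ confines the $r+d$ deleted entries of $A$ and $U$ to volume $O(\tau^{r+d})$.

Replace the pivot column of $B'$, which is zero, by $b$. Together with $A',C',U'$, this gives an admissible system of type $(r,d,s-1)$. Denote its list by $F'$. Each entry of $F'$ has the form
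$$x^\top R(CR)^ly,\tag{9}$$
where $x^\top$ is a row of $A$ or $U^\top$, and $y$ is $Ce_1$ or a column of $B$ or $U$. Here $0\le l\le s-2$, except that $1\le l\le s-1$ when both vectors come from $U$.

Expand each $R$. One term is $x^\top C^ly$, an entry of $F$. Every other term contains a factor $x^\top C^ie_1=O(\tau)$. So $F'$ is within $O(\tau)$ of a function of $U$. For fixed deleted entries, the induction hypothesis bounds the volume of the smaller system by $O(\tau^{\kappa(s-1)})$. This gives (8).

*Case 2: the pivot is a row of $A$.* Apply Case 1 to $(B^\top,A^\top,C^\top,U)$.

*Case 3: the pivot is a column of $U$.* Given $U$, the $2r+1$ numbers in $Ae_1$, $e_1^\top B$ and $c=e_1^\top Ce_1$ are confined to volume $O(\tau^{2r+1})$.

Append the row $a$ to $A'$, append the column $b$ to $B'$, and remove the pivot column from $U'$. With $C'$, this gives an admissible system of type $(r+1,d-1,s-1)$, for which $\kappa$ still satisfies the hypotheses. The entries of its list $F'$ again have the form (9), with $x=C^\top e_1$ now also allowed.

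Since $e_1$ is a column of $U$, every factor in the expansion of (9) is an entry of $F$ or of $U$. Polynomials are Lipschitz on bounded sets, so $F'$ is within $O(\tau)$ of a function of $U$. For each fixed first row of $U$, the induction hypothesis gives volume $O(\tau^{\kappa(s-1)})$. This gives (8) and completes the proof. ∎

### A.5 Proof of Theorem 2

Conditions 4), 5) and 8) are immediate for this family, and Remark 2 gives 3), 9) and 10). By (7) with $s=0$, $L_n^{K^*}=O_{P^*}(n^{-\Delta/2})$. It remains to verify the hypothesis of Lemma 3 with $a=\Delta+s(r+d/2)$.

*Step 1: the set $S_t$.* Let $z(k)=\min(k,K^*)$ and $u_k=\theta_k-\theta^*_{z(k)}$. Define
$$q^0_{k\ell}=q^*_{z(k)z(\ell)}\big/\,|z^{-1}(z(\ell))|.$$
The matrix $Q^0$ lies in the interior of $\mathcal Q_K^\epsilon$. Denote its invariant law by $\mu^0$.

Orthonormalize in $L^2(\mu)$ the constant, the indicators of states $1,\dots,r$, and those of states $K^*+1,\dots,K$. Write the result as a row $(1,b,w)$. Then $(1,b)$ spans the functions of $z(k)$ and depends smoothly on $\mu_1,\dots,\mu_r$ alone. The functions $w$ vanish outside the last block. The equations
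$$Qb=bM_0+wB,\qquad Qw=bA+wC,\qquad u=(1,b)\bar U+wU$$
define smooth coordinates $(\mu,M_0,A,B,C,\bar U,U)$. At $Q=Q^0$ and $u=0$, the last five vanish, and $M_0=M_0^*$ represents $Q^*$ on centered functions.

For a small constant $c_0$, let $S_t$ be given by
$$\max_{j\le r}|\mu_j-\mu_j^*|,\ |M_0-M_0^*|,\ |\bar U|\le t;\qquad|A|,|B|,|U|\le\sqrt t;\qquad|C|,\ \max_{k>K^*}|\mu_k-\mu_k^0|\le c_0.$$
Then $\Pi_K(S_t)\gtrsim t^{\Delta+s(r+d/2)}$. The constants in Step 2 are uniform over small $c_0$.

*Step 2: the filter.* Work under $P_\phi$ with $\phi\in S_t$. Let $Z_i=z(X_i)$ and $\mathcal G_i=\sigma(Z_{1:i},Y_{1:i})$, and put
$$\xi_i=E[w(X_i)\mid\mathcal G_i],\qquad\zeta_i=E[w(X_i)\mid\mathcal G_{i-1},Z_i].$$
Then $\zeta_1=0$, and the Markov property gives
$$E[b(X_{i+1})\mid\mathcal G_i]=b(X_i)M_0+\xi_iB,\qquad E[w(X_{i+1})\mid\mathcal G_i]=b(X_i)A+\xi_iC.$$
The first identity implies
$$P_\phi(Z_{i+1}=j\mid\mathcal G_i)=q^*_{Z_ij}+O\big(t+\sqrt t\,|\xi_i|\big).\tag{10}$$
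As $\xi_i$ is bounded, these probabilities are bounded below for small $t$. Since $w$ is supported on one block, the second identity then gives $|\zeta_{i+1}|\lesssim\sqrt t+c_0|\xi_i|$.

Observing $Y_i$ reweights the states of block $Z_i$ by $\exp\{u_k\cdot(Y_i-\theta^*_{Z_i})-|u_k|^2/2\}$. Normalized weights are Lipschitz in these exponents, so $|\xi_i-\zeta_i|\lesssim\sqrt t\,(1+|Y_i|)$. For $c_0$ small enough, it follows that $\|\xi_{i+1}\|_{L^2}\le\frac12\|\xi_i\|_{L^2}+O(\sqrt t)$. Hence, uniformly in $i$,
$$E|\xi_i|^2+E|\zeta_i|^2\lesssim t.\tag{11}$$

*Step 3: the divergence.* By (10) and (11), the conditional law of $Z_{i+1}$ has expected $\chi^2$ divergence $O(t^2)$ from $q^*_{Z_i\cdot}$. The law of $Z_1$ has divergence $O(t^2)$ from $\mu^*$.

Given $(\mathcal G_{i-1},Z_i)$, the vector $Y_i-\theta^*_{Z_i}$ has a mixture law $\sum_k\omega_kN(u_k,I_d)$, with $\sum_k\omega_ku_k=\zeta_iU+O(t)$. Its $\chi^2$ divergence from $N(0,I_d)$ is
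$$\sum_{k,\ell}\omega_k\omega_\ell\,e^{u_k\cdot u_\ell}-1=\Big|\sum_k\omega_ku_k\Big|^2+O(t^2),$$
which has expectation $O(t^2)$ by (11).

The chain rule and $\mathrm{KL}\le\chi^2$ now bound the divergence of $P_\phi$ from $P^*$, for $(Z_{1:n},Y_{1:n})$, by $O(nt^2)$. Pinsker's inequality gives $\|p_{\phi,n}-p_n^*\|_1\lesssim t\sqrt n$ on $S_t$, and Lemma 3 completes the proof. ∎
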